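\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\lip}{\operatorname{lip}}
\begin{document}

\title{On Transversal Growth, Tilt Stability and the Smoothness of
$\mathcal{VU}$--Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eberhard, Luo and Liu constructed, at a tilt stable minimum of a prox-regular
function, a manifold along which the function is $C^{1,1}$. They showed that
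this manifold is $C^1$ when, among other conditions, the function grows
linearly away from it. We determine exactly which manifolds occur for each
rate of growth $\psi$ between linear and quadratic. The rate $\psi$ forces a
$C^1$ manifold if and only if $\int_0^1 ds/\sqrt{\psi(s)}<\infty$, and growth
of order $\gamma\in[1,2)$ gives the optimal class $C^{1,2/\gamma-1}$. Either
prox-regularity or tilt stability suffices. We also disprove their conjecture
on partial smoothness and prove a localised form of it.
\end{abstract}

\section{Introduction}

Many nonsmooth functions met in optimisation are smooth along a hidden
manifold. This is described by the theory of partial smoothness
\cite{Lewis,DL2,LL} and by that of the $\U$-Lagrangian and the $\mathcal{VU}$
decomposition \cite{LOS,MS,LEL}. In both theories the smoothness of the
manifold is usually assumed, or is read off from a special representation of
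the function, and this remains so in recent work such as \cite{HS,Liu,WLX}.
Eberhard, Luo and Liu \cite{ELL} showed that it can instead be deduced from
assumptions about stability. We ask how much smoothness can be obtained in this
way, and under what weakest growth assumption.

Throughout, $f:\R^n\to\R_\infty:=\R\cup\{+\infty\}$ is lower semi-continuous
and $\partial f$ is its limiting subdifferential. After a translation and the
subtraction of an affine function, the reference point and subgradient are both
zero: $f(0)=0$ and $0\in\partial f(0)$. Put
$\mathcal{V}:=\operatorname{span}\partial f(0)$ and $\U:=\mathcal{V}^\perp$. Let
$\underline{\partial}^2f(0,0)$ be the limiting subhessian (Definition
\ref{def:sub}) and put
\[
\U^2:=\bigl\{e \bigm| \sup\{\langle Qe,e\rangle\mid
Q\in\underline{\partial}^2f(0,0)\}<\infty\bigr\}.
\]
In \cite{ELL} the function $f$ is quadratically minorised and prox-regular, and
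has a tilt stable local minimum at $0$. For $u\in\U^2$, let $v(u)$ be the local
minimiser of $f(u+\cdot)$ over $(\U^2)^\perp$. Theorem 1 of \cite{ELL} shows
that $u\mapsto f(u+v(u))$ is $C^{1,1}$. Theorem 2 of \cite{ELL} shows that $v$
is $C^1$ under four further assumptions: $\U^2=\U$; $0$ is in the relative
interior of $\partial f(0)$; the singular subdifferential is trivial along the
graph of $v$; and $v(u)$ is a \emph{common minimiser} of
$f(u+\cdot)-\langle w,\cdot\rangle$ for all small $w\in\mathcal{V}$. The last
assumption says that $f$ grows linearly away from the graph. The authors
conjecture that such functions are partly smooth.

To state our results, take $r\ge0$ and $\varepsilon>0$, write
$\delta_{B_\varepsilon}$ for the indicator of the closed $\varepsilon$-ball, and
put
\[
h:=f+\tfrac r2\|\cdot\|^2+\delta_{B_\varepsilon},\qquad
m(z):=\operatorname{argmin}\{h-\langle z,\cdot\rangle\}.
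\]
Our standing assumption is that $r$ and $\varepsilon$ can be chosen so that
\begin{equation}
m\text{ is single valued and Lipschitz near }0,\text{ and }m(0)=0.\tag{T}
\end{equation}
For $r=0$ this is tilt stability \cite{PR2}. It also holds, with $r$ large,
whenever $f$ is prox-regular at $0$ for $0$, whether or not $0$ is a minimiser
(Lemma \ref{lem:m}).

Given a subspace $\W$ we use the letters $u,p,d$ for vectors in $\W$ and $y,w$
for vectors in $\W^\perp$, and define
\[
L(u,w):=\min_y\{h(u+y)-\langle w,y\rangle\},\qquad
Y(u,w):=\operatorname*{argmin}_y\{h(u+y)-\langle w,y\rangle\}.
\]
We call $\W$ \emph{admissible} if it contains no nonzero element of the cone
\[
\K:=\{e\mid\text{for some }R\ge0,\ \
t\,ee^T-RI\in\underline{\partial}^2f(0,0)\text{ for all }t>0\}.
\]
A \emph{$\lambda$-Lipschitz graph over $\W$ through $x$} is a set
$\{x+u+g(u)\}$, where $g$ is a $\lambda$-Lipschitz map from a neighbourhood of
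$0$ in $\W$ into $\W^\perp$ with $g(0)=0$. The first theorem identifies the
subspaces that can replace $\U^2$.

\begin{theorem}\label{thm:1}
Assume (T).
\begin{enumerate}
\item Every subspace of $\operatorname{span}\U^2$ is admissible.
\item If $\W$ is admissible then, near $(0,0)$, the map $Y$ is single valued
and Lipschitz, $L$ is jointly $C^{1,1}$, and $h$ agrees with its closed convex
hull at $u+Y(u,w)$.
\item Let $f$ be prox-regular at $0$ for $0$. Then $\W$ is admissible if and
only if there is a constant $C$ with the following property. Whenever
$z\in\partial f(x)$ and $(x,f(x),z)$ is small, there is a $C$-Lipschitz graph
over $\W$ through $x$ on which $f$ agrees with a function $F$ that has a
$C$-Lipschitz gradient near $x$ and satisfies $\nabla F(x)=z$.
\end{enumerate}
\end{theorem}

A hyperplane can be admissible even though $\U^2=\{0\}$; see Example
\ref{ex:hyper}.

We come to the smoothness of the manifold. A \emph{growth function} is a convex
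function $\psi:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and has
$\psi(s)/s^2$ nonincreasing. Examples are $s^\gamma$ for $1\le\gamma\le2$. A map
$v$ from a neighbourhood of $0$ in $\W$ into $\W^\perp$ is a
\emph{$\psi$-track} of $f$ over $\W$ if $v(u)\to v(0)=0$ as $u\to0$ and, for some
$c>0$,
\begin{equation}\label{eq:growth}
f(u+y)\ge f(u+v(u))+c\,\psi(\|y-v(u)\|)\quad\text{for all small }u,y.
\end{equation}
The map $v$ of \cite[Theorem 1]{ELL} is always a track for $\psi(s)=s^2$, and
that of \cite[Theorem 2]{ELL} is a track for $\psi(s)=s$ (Corollary
\ref{cor:tilt}). Write $\Delta_d^2v(u):=v(u+d)+v(u-d)-2v(u)$ and
$\omega(t):=\psi^{-1}(t^2)$.

\begin{theorem}\label{thm:2}
Assume (T), let $\W$ be admissible and let $v$ be a $\psi$-track of $f$ over
$\W$. Then near $0$ the map $v$ is Lipschitz, $\ell(u):=f(u+v(u))$ is
$C^{1,1}$, and for some constant $C$
\begin{equation}\label{eq:Z}
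\psi(\|\Delta^2_dv(u)\|)\le C\|d\|^2\quad\text{for all small }u,d.
\end{equation}
If in addition
\begin{equation}\label{eq:D}
\int_0^1\frac{ds}{\sqrt{\psi(s)}}<\infty,
\end{equation}
then $v$ is $C^1$ near $0$ and
\[
\|\nabla v(u)-\nabla v(u')\|\le
C\int_0^{\omega(\|u-u'\|)}\frac{ds}{\sqrt{\psi(s)}}.
\]
In particular, if $\psi(s)=s^\gamma$ with $1\le\gamma<2$, then
$\M:=\{u+v(u)\mid u\text{ small}\}$ is a $C^{1,2/\gamma-1}$ manifold.
\end{theorem}

Thus three of the four additional assumptions of \cite[Theorem 2]{ELL} can be
dropped, together with either prox-regularity or tilt stability. The fourth can
be weakened from linear growth to growth like $s^2\log^a(1/s)$ with $a>2$. If
linear growth is kept, the conclusion improves from $C^1$ to $C^{1,1}$. The
next theorem shows that (\ref{eq:Z}) describes the possible tracks completely,
and that (\ref{eq:D}) cannot be weakened even if one is free to choose another
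manifold.

\begin{theorem}\label{thm:3}
Let $\psi$ be a growth function.
\begin{enumerate}
\item Let $\W\subseteq\R^n$ be a subspace and let $v:\W\to\W^\perp$ be Lipschitz
near $0$, with $v(0)=0$ and (\ref{eq:Z}). Then there is a finite convex function,
with a tilt stable minimum at $0$, for which $\W$ is admissible and $v$ is a
$\psi$-track.
\item Suppose (\ref{eq:D}) fails. Then there is a convex $f:\R^2\to\R$, with a
tilt stable minimum at $0$ and a $\psi$-track over $\U^2=\R\times\{0\}$, that has
the following property. There is no $C^1$ curve $x:[0,1)\to\R^2$ with $x(0)=0$
and $x'(0)\ne0$ for which $f(x(\cdot))$ is differentiable on $(0,1)$.
\item Suppose (\ref{eq:D}) fails. Then there is a convex $f:\R^2\to\R$ that
satisfies every assumption of \cite[Theorem 2]{ELL} except the common minimiser
assumption, and whose map $v$ is a $\psi$-track that is $C^1$ on no interval
near $0$.
\end{enumerate}
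\end{theorem}

Example \ref{ex:conj} disproves the conjecture of \cite{ELL}. Corollary
\ref{cor:ps} shows that it becomes true when only subgradients near the
reference subgradient are considered.

Several ingredients come from earlier work. The use of convexification at a
tilt stable minimum is from \cite{DL1,ELL}, and the addition of a quadratic
before partial minimisation is from \cite{HP}. Part 2 of Theorem \ref{thm:1}
asserts Lipschitz stability of a solution and its multiplier. For prox-regular,
subdifferentially continuous functions it is close to the primal--dual
stability criteria of Benko and Rockafellar \cite{BR}; see also \cite{GO}. We
prove it directly because we need a subhessian criterion without
prox-regularity. The passage from second differences to derivatives is
classical \cite{Marchaud,Zygmund}, and the dyadic gluing in Proposition
\ref{prop:scalar} is a standard device of extension theory \cite{Stein}. The
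case $\gamma=1$ of Theorem \ref{thm:2} is akin to two facts about sets of
positive reach: they include regular sublevel sets of semiconvex functions
\cite{Bangert}, and those that are Lipschitz manifolds are $C^{1,1}$
\cite{Federer}. In convex geometry a track is a shadow boundary. The smoothness
of shadows is studied in \cite{Kiselman}, H\"older continuity of shadow
boundaries in \cite{IN}, and almost everywhere differentiability of partial
minimisers in \cite{RWN}. Theorems \ref{thm:2} and \ref{thm:3} are the main
contribution. We know of no earlier result on the smoothness of the manifold
between linear and quadratic growth, or of an earlier converse.

\section{Preliminaries}

Our terminology follows \cite{RW}. ``For small $u$'' means for all $u$ in some
neighbourhood of the origin, and $C$ denotes a constant that may change from
line to line. We write $\lip g(0)$ for the infimum of the Lipschitz constants of
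$g$ over neighbourhoods of $0$. We use the following elementary fact. If
$k(a')\ge k(a)+\langle\zeta(a),a'-a\rangle$ for all $a,a'$ in an open ball and
$\zeta$ is continuous, then $k$ is convex there and $\nabla k=\zeta$.
(Exchanging $a$ and $a'$ gives the matching upper estimate.)

\begin{definition}[\cite{PR1}]
The function $f$ is prox-regular at $0$ for $0$ if there are $\rho\ge0$ and
$\varepsilon_0>0$ such that
\[
f(x')\ge f(x)+\langle z,x'-x\rangle-\tfrac\rho2\|x'-x\|^2
\]
whenever $z\in\partial f(x)$ and $\|x'\|,\|x\|,|f(x)|,\|z\|\le\varepsilon_0$.
\end{definition}

The next lemma collects standard facts in the form that we need.

\begin{lemma}\label{lem:m}
\begin{enumerate}
\item Under (T), the conjugate $h^*$ satisfies $\nabla h^*=m$ near $0$, and
$h(m(z))\to0$ as $z\to0$.
\item If $f$ is prox-regular at $0$ for $0$, then (T) holds for $r>\rho$ and
$\varepsilon\le\varepsilon_0$.
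\item If $f$ is prox-regular at $0$ for $0$ and (T) holds for a given pair
$r,\varepsilon$, then $x=m(z)$ whenever $z\in\partial h(x)$ and $(x,h(x),z)$ is
small.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The continuous map $m$ is a selection of $\partial h^*$, and
$h(m(z))=\langle z,m(z)\rangle-h^*(z)\to-h^*(0)=0$.

(2) The set $m(z)$ is nonempty by compactness. Any $x\in m(z)$ satisfies
$\frac{r-\rho}2\|x\|^2\le h(x)\le\langle z,x\rangle$, so $x$ and $f(x)$ tend to
$0$ with $z$. For small $z$ we therefore have $z-rx\in\partial f(x)$. Adding the
prox-regularity inequalities for $x\in m(z)$ and $x'\in m(z')$ gives
$(r-\rho)\|x-x'\|^2\le\langle z-z',x-x'\rangle$, and (T) follows.

(3) Fix $R>\rho$. The resolvent $(I+R\partial h^*)^{-1}$ is everywhere defined
and nonexpansive, and it fixes $0$. So there is a small $z'$ such that
$z'+Rx'=z+Rx$, where $x':=m(z')$. Here $z'\in\partial h(x')$, and $h(x')$ is
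small by (1). Prox-regularity gives
\[
-\rho\|x-x'\|^2\le\langle z-z',x-x'\rangle=-R\|x-x'\|^2.
\]
Hence $x=x'$ and $z=z'$.
\end{proof}

\subsection{Growth functions and second differences}

A growth function is an increasing homeomorphism of $[0,\infty)$, and
\begin{equation}\label{eq:double}
K\psi(s)\le\psi(Ks)\le K^2\psi(s)\quad\text{for }K\ge1.
\end{equation}
It follows that $\omega(t)/t$ is nondecreasing and $\omega(t)/t^2$ is
nonincreasing. It also follows that (\ref{eq:Z}) is equivalent, with another
constant, to
\begin{equation}\label{eq:Z2}
\|\Delta_d^2v(u)\|\le C\omega(\|d\|).
\end{equation}
Since $\omega(\tau)$ is the length of $\{s\mid\sqrt{\psi(s)}<\tau\}$, Tonelli's
theorem gives
\begin{equation}\label{eq:Omega}
\Omega(t):=\int_0^t\frac{\omega(\tau)}{\tau^2}\,d\tau
=\int_0^{\omega(t)}\Bigl(\frac1{\sqrt{\psi(s)}}-\frac1t\Bigr)ds.
\end{equation}
So (\ref{eq:D}) holds exactly when $\Omega$ is finite. The following two lemmas
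are of classical type and are proved in Appendix A.

\begin{lemma}\label{lem:moll}
Let $g:\W\to\R$ be Lipschitz near $0$ and satisfy (\ref{eq:Z2}) for small $u,d$.
After a modification outside a neighbourhood of $0$, the function $g$ is
compactly supported and Lipschitz, and satisfies (\ref{eq:Z2}) for all $u,d$.
Any $g$ with these three properties has smooth approximations $g^t$, $t>0$, such
that
\[
|g^t-g|\le C\omega(t),\qquad\|\nabla^2g^t\|\le C\omega(t)/t^2,
\]
and $\|\nabla g^t(u)\|$ is at most the Lipschitz constant of $g$ on $B_t(u)$. If
(\ref{eq:D}) holds then such a $g$ is $C^1$ and
$\|\nabla g(u)-\nabla g(u')\|\le C\,\Omega(\|u-u'\|)$.
\end{lemma}

\begin{lemma}\label{lem:rough}
If (\ref{eq:D}) fails, there is a locally Lipschitz $g:\R\to\R$, with $g(0)=0$
and $\lip g(0)=0$, that satisfies (\ref{eq:Z2}) for small $u,d$ and is $C^1$ on
no interval.
\end{lemma}

\section{Subhessians and Singular Directions}

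\begin{definition}\label{def:sub}
The subhessian $\partial^{2,-}f(x,z)$ is the set of matrices
$\nabla^2\varphi(x)$, where $\varphi$ is $C^2$, $\nabla\varphi(x)=z$ and
$f-\varphi$ has a finite local minimum at $x$. The limiting subhessian
$\underline\partial^2f(0,0)$ is the set of limits of sequences
$Q_j\in\partial^{2,-}f(x_j,z_j)$ with $(x_j,f(x_j),z_j)\to0$.
\end{definition}

Both sets are stable under subtraction of a positive semi-definite matrix.
Under (T), let $\mathcal B$ be the set of limits of Jacobians $\nabla m(z_j)$,
taken at points of differentiability $z_j\to0$. By Rademacher's theorem and
Lemma \ref{lem:m} it is a nonempty compact set of symmetric positive
semi-definite matrices.

\begin{lemma}\label{lem:K}
The cone $\K$ is orthogonal to $\U^2$. Under (T), $\ker A\subseteq\K$ for every
$A\in\mathcal B$.
\end{lemma}

\begin{proof}
If $e\in\K$ and $e'\in\U^2$, then $t\langle e,e'\rangle^2-R\|e'\|^2$ is bounded
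above in $t$. So $\langle e,e'\rangle=0$.

Let $A_j=\nabla m(z_j)\to A$, put $x_j:=m(z_j)$ and fix $\eta>0$. For small
$\zeta$,
\[
h^*(z_j+\zeta)\le h^*(z_j)+\langle x_j,\zeta\rangle
+\tfrac12\langle(A_j+\eta I)\zeta,\zeta\rangle .
\]
Insert this in
$h(x_j+\xi)\ge\langle z_j+\zeta,x_j+\xi\rangle-h^*(z_j+\zeta)$ and take
$\zeta=(A_j+\eta I)^{-1}\xi$. For small $\xi$ we obtain
\[
h(x_j+\xi)\ge h(x_j)+\langle z_j,\xi\rangle
+\tfrac12\langle(A_j+\eta I)^{-1}\xi,\xi\rangle .
\]
Thus $(A_j+\eta I)^{-1}-rI\in\partial^{2,-}f(x_j,z_j-rx_j)$ for large $j$. As
$f(x_j)\to0$, we get $(A+\eta I)^{-1}-rI\in\underline\partial^2f(0,0)$. A unit
vector $e\in\ker A$ satisfies $(A+\eta I)^{-1}\succeq\eta^{-1}ee^T$. Hence
$\eta^{-1}ee^T-rI\in\underline\partial^2f(0,0)$ for every $\eta>0$.
\end{proof}

\begin{lemma}\label{lem:test}
Let $Q\in\partial^{2,-}f(x,z)$. Suppose $f=F$ on a $\lambda$-Lipschitz graph
over $\W$ through $x$, where $\nabla F$ is $C$-Lipschitz near $x$ and
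$\nabla F(x)=z$. Then for each unit vector $e\in\W$ there is $y\in\W^\perp$ with
\[
\|y\|\le\lambda\quad\text{and}\quad\langle Q(e+y),e+y\rangle\le C(1+\lambda^2).
\]
\end{lemma}

\begin{proof}
Let $g$ define the graph and put $\xi_s:=se+g(se)$. As $s\downarrow0$,
\[
\tfrac12\langle Q\xi_s,\xi_s\rangle+o(s^2)\le
f(x+\xi_s)-f(x)-\langle z,\xi_s\rangle\le\tfrac C2\|\xi_s\|^2.
\]
Divide by $s^2$ and let $y$ be a cluster point of $g(se)/s$.
\end{proof}

The cone $\K$ need not be a subspace. This is why an admissible subspace can be
much larger than $\U^2$.

\begin{example}\label{ex:hyper}\upshape
Let $n\ge2$, read indices modulo $n$, and put
\[
f(x):=\|x\|^2+\sum_{i=1}^n b_i(x)\,|x_{i+1}|,\qquad
b_i(x):=\bigl(\max\{0,3x_i^2-2\|x\|^2\}\bigr)^2.
\]
Near $0$ this is a maximum of finitely many strongly convex functions, so it is
prox-regular and has a tilt stable minimum at $0$. Let $e_1,\dots,e_n$ be the
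standard basis. For $s\ne0$ and $t>0$ we have
$t\,e_{i+1}e_{i+1}^T\in\partial^{2,-}f(se_i,2se_i)$. So $\K$ contains all the
coordinate axes, and $\U^2=\{0\}$.

The supports of the $b_i$ meet only at the origin, where
$f(x)=\|x\|^2+O(\|x\|^5)$. Near any other point at most one term of the sum is
present. Hence every subhessian at a point near $0$ is at most $3I$ on some
coordinate hyperplane, and the same holds for every limiting subhessian. So
$\K$ is exactly the union of the axes, and the hyperplane $\sum_ix_i=0$ is
admissible.
\end{example}

\section{The localised $\W$-Lagrangian}

\begin{proposition}\label{prop:L}
Assume (T) and let $\W$ be admissible. There is a map $p(u,w)\in\W$, with
$p(0,0)=0$, such that $(u,w)\mapsto p(u,w)+w$ is a bi-Lipschitz homeomorphism
between neighbourhoods of the origin. For small $(u,w)$ the set $Y(u,w)$ is a
single point, and
\begin{equation}\label{eq:L}
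u+Y(u,w)=m(p(u,w)+w),\qquad\nabla_uL=p,\qquad\nabla_wL=-Y.
\end{equation}
For small $w$ the function $L(\cdot,w)$ is convex on a fixed ball about $0$.
\end{proposition}

\begin{proof}
By Lemma \ref{lem:K} each $A\in\mathcal B$ is positive definite on $\W$. By
compactness there are $\mu>0$ and a ball about $0$ in which
$\langle\nabla m(z)d,d\rangle\ge\mu\|d\|^2$ for all $d\in\W$, wherever the
Jacobian exists. Fix $d$. By Fubini's theorem, for almost every segment
$[z,z+d]$ in the ball the map $m$ is differentiable at almost every point of the
segment. Integration and the continuity of $m$ give
\[
\langle m(z+d)-m(z),d\rangle\ge\mu\|d\|^2
\quad\text{for all small }z\in\R^n,\ d\in\W.
\]
Let $P$ be the projection onto $\W$ and let $\kappa$ be a Lipschitz constant of
$m$. If $u=Pm(p+w)$ and $u'=Pm(p'+w')$, then
\[
\mu\|p-p'\|\le\|Pm(p+w)-Pm(p'+w)\|\le\|u-u'\|+\kappa\|w-w'\|.
\]
So $p+w\mapsto(Pm(p+w),w)$ is bi-Lipschitz near $0$, and it is open by
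invariance of domain. Its inverse defines $p(u,w)$.

The point $m(p(u,w)+w)$ lies in $u+\W^\perp$ and is the only minimiser of
$h-\langle p(u,w)+w,\cdot\rangle$. This proves that $Y(u,w)$ is a single point
and gives the first identity in (\ref{eq:L}). It also gives the first of the
inequalities
\begin{align*}
L(u',w)&\ge L(u,w)+\langle p(u,w),u'-u\rangle,\\
L(u,w')&\le L(u,w)-\langle Y(u,w),w'-w\rangle,
\end{align*}
and the second follows from the definition of $L$. As $p$ and $Y$ are
continuous, the remaining claims follow.
\end{proof}

\subsection{Convex functions with a prescribed Lagrangian}

We now reverse this construction. Identify $\W^\perp$ with $\R^\nu$ and put
$S:=[-1,1]^\nu$.

\begin{lemma}\label{lem:gen}
Let $H:\W\times S\to\R$ have an $M$-Lipschitz gradient, where $M>0$, and be
convex in $w$. Put $V:=\nabla_wH$ and suppose that $H(\cdot,0)=0$ and
$V(0,0)=0$. Then
\[
f_H(u+y):=M\|u\|^2+\max_{w\in S}\{\langle w,y\rangle-H(u,w)\}
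\]
is a finite convex function with a tilt stable minimum $f_H(0)=0$, and $\W$ is
admissible for it. If $\lip V(0,0)=0$ then $\U^2=\W$.
\end{lemma}

\begin{proof}
The function $G(u,w):=M\|u\|^2-H(u,w)$ is $M$-strongly convex in $u$, so $f_H$
is convex. For $w\in\operatorname{int}S$,
\begin{equation}\label{eq:contact}
f_H(u+y)\ge G(u,w)+\langle w,y\rangle,
\quad\text{with equality exactly when }y=V(u,w).
\end{equation}
Hence $f_H-\langle p+w,\cdot\rangle$ has the unique minimiser $u+V(u,w)$, where
$u$ solves $\nabla_uG(u,w)=p$. This solution is Lipschitz in $(p,w)$ and vanishes
at the origin. So (T) holds with $r=0$.

By convexity, if $z=p+w\in\partial f_H(x)$ is small then $x$ is the minimiser
just found. By (\ref{eq:contact}), $f_H$ agrees on the graph of $V(\cdot,w)$
with $F(u+y):=G(u,w)+\langle w,y\rangle$. This $F$ has a $3M$-Lipschitz gradient
and $\nabla F(x)=z$. Apply Lemma \ref{lem:test} and pass to the limit. For each
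$Q\in\underline\partial^2f_H(0,0)$ and each unit vector $e\in\W$ we obtain
$y\in\W^\perp$ with
\[
\|y\|\le\lambda:=\lip V(0,0),\qquad\langle Q(e+y),e+y\rangle\le3M(1+\lambda^2).
\]
For $Q=t\,ee^T-RI$ this gives $t\le(3M+R)(1+\lambda^2)$. So $\W$ is admissible.

If $\lambda=0$, the same inequality gives $\W\subseteq\U^2$. In this case the
$\W^\perp$ component of $m$ has Lipschitz modulus zero at $0$. So every
$A\in\mathcal B$ has its range in $\W$, and by symmetry
$\W^\perp\subseteq\ker A$. Lemma \ref{lem:K} now gives $\U^2\subseteq\W$.
\end{proof}

To realise a track $g$ with $\nu=1$ one would like to take $H(u,w)=w\,g(u)$, but
this is $C^{1,1}$ only when $g$ is. We therefore smooth $g$ by an amount that
depends on $w$, and restore convexity by adding a function of $w$ alone. We then
insert a dense family of kinks, which will exclude every other manifold.

\begin{proposition}\label{prop:scalar}
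Let $g:\W\to\R$ be compactly supported and Lipschitz, and satisfy (\ref{eq:Z2})
for all $u,d$. Then there is a function $H:\W\times[-1,1]\to\R$ with Lipschitz
gradient, convex in $w$, with $H(\cdot,0)=0$ and $\partial_wH(\cdot,0)=g$, for
which the following hold. Put $k(u,y):=\max_{|w|\le1}\{wy-H(u,w)\}$.
\begin{enumerate}
\item We have $k(u,g(u))=0$, and there is $c>0$ such that
$k(u,y)\ge c\,\psi(|y-g(u)|)$ whenever $|y-g(u)|\le1$.
\item If $\psi(s)/s^2\to\infty$ as $s\downarrow0$ and $\lip g(0)=0$, then
$\lip\partial_wH(0,0)=0$.
\item Suppose $\psi(s)/s\to0$ as $s\downarrow0$. Let $(u(t),y(t))$, $0\le t<1$,
be a $C^1$ curve with $y(0)=g(u(0))$, such that $k(u(t),y(t))$ is differentiable
for $t>0$. Then $y(t)=g(u(t))$ for all small $t\ge0$.
\end{enumerate}
\end{proposition}

\begin{proof}
By (\ref{eq:double}) we may assume $\psi(1)=1$. If $\psi(s)/s$ has a positive
limit at $0$, then $\omega(t)\le Ct^2$, so $g$ is $C^{1,1}$ by Lemma
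\ref{lem:moll}. In that case $H:=w\,g(u)$ gives $k=|y-g(u)|$ and has the
required properties. Assume from now on that $\psi(s)/s\to0$.

\emph{Smoothing.} Choose $1=s_0>s_1>\cdots$, tending to $0$, with
$\psi(s_j)=2^{-j}s_j$. The numbers
\[
a_j:=2^js_j=s_j^2/\psi(s_j)
\]
are nonincreasing, and we set $a_{-1}:=a_0=1$. Put $t_j:=\sqrt{\psi(s_j)}$, so
that $\omega(t_j)=s_j$, and let $g_j:=g^{t_j}$ be as in Lemma \ref{lem:moll}.
Then
\[
|g_j-g|\le Cs_j,\qquad\|\nabla^2g_j\|\le C2^j,\qquad
\|\nabla g_j(u)\|\le\lambda_j(u),
\]
where $\lambda_j(u)$ is the Lipschitz constant of $g$ on $B_{t_j}(u)$. Fix a
smooth even $\chi:\R\to[0,1]$ that equals $0$ for $|w|\le2/3$ and $1$ for
$|w|\ge3/4$. On $J_j:=\{2^{-j-1}\le|w|\le2^{-j}\}$, $j\ge0$, define
\begin{align*}
H_0(u,w)&:=w\,g_{j+1}(u)+w\,\chi(2^jw)\bigl(g_j(u)-g_{j+1}(u)\bigr),\\
a(w)&:=a_j+\chi(2^jw)(a_{j-1}-a_j).
\end{align*}
Consecutive formulas agree near their common endpoints, so $H_0$ and $a$ are
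smooth for $w\ne0$. On $\W\times J_j$ we have
\begin{gather*}
\|\nabla_uH_0\|\le C|w|,\qquad|\partial_wH_0-g|\le Cs_j,\\
\|\nabla_u^2H_0\|\le C,\qquad\|\nabla_u\partial_wH_0\|\le C\lambda_j(u),\qquad
|\partial_w^2H_0|\le C_0a_j .
\end{gather*}
Put $H_0(u,0):=0$. The first line shows that $H_0$ is $C^1$, with gradient
$(0,g(u))$ at $w=0$. The second line shows that its gradient is Lipschitz.

\emph{Convexity.} Define $\Psi$ by $\Psi(0)=\Psi'(0)=0$ and $\Psi''=(C_0+1)a$.
Put $H_1:=H_0+\Psi(w)$ and $V_1:=\partial_wH_1$. Then $H_1$ has a Lipschitz
gradient, $V_1(\cdot,0)=g$, and on $\W\times J_j$
\begin{equation}\label{eq:V1}
0<\partial_wV_1\le Ca_{j-1},\qquad\|\nabla_uV_1\|\le C\lambda_j(u).
\end{equation}
Since the $a_j$ are nonincreasing, integration gives a constant $C_1\ge1$ with
\begin{equation}\label{eq:V2}
|V_1(u,w)-g(u)|\le C_1s_{j-1}\quad\text{for }|w|\le2^{-j},\ j\ge1.
\end{equation}

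\emph{Kinks.} Let $(w_i)$ be a dense sequence of distinct points of
$(-1,1)\setminus\{0\}$. Choose $\alpha_i>0$ such that
\[
\sum_i\alpha_i\Bigl(1+\sup_u\|\nabla_u^2V_1(u,w_i)\|\Bigr)\le\tfrac12 .
\]
Let $\mu$ be Lebesgue measure plus a mass $\alpha_i$ at each $w_i$. Let
$\theta:[-1,1]\to[-1,1]$ be the inverse of the strictly increasing function
$\tau\mapsto\int_0^\tau d\mu$, with its jumps filled in. Then $\theta$ is
nondecreasing and $1$-Lipschitz, and $\theta(0)=0$. For $|w_i|<1/2$ the set
$\theta^{-1}(w_i)$ is an interval of length $\alpha_i$. Define
\[
H(u,w):=\int_0^wV_1(u,\theta(\tau))\,d\tau
=H_1(u,\theta(w))+\sum_i\alpha_i(w)\,V_1(u,w_i).
\]
Here $\alpha_i(w)$ is the signed length of the part of $\theta^{-1}(w_i)$ between
$0$ and $w$, so $|\alpha_i(w)|\le\alpha_i$. By the second expression,
$\nabla_uH$ exists and is Lipschitz in $u$, uniformly in $w$. By the first,
$H(\cdot,w)-H(\cdot,w')$ is $C|w-w'|$-Lipschitz, so $\nabla_uH$ is also Lipschitz
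in $w$. Finally $\partial_wH(u,w)=V_1(u,\theta(w))$ is Lipschitz, is nondecreasing
in $w$, and equals $g(u)$ at $w=0$. It remains to check the numbered claims.

(1) When $y=g(u)$ the maximum defining $k$ is attained at $w=0$. Now let
$s:=|y-g(u)|\in(0,1]$, and let $j\ge1$ be least with $2C_1s_{j-1}\le s$. Then
$j\ge2$ and $s/(2C_1)<s_{j-2}$. As $|\theta(w)|\le|w|$, the bound (\ref{eq:V2})
also holds for $\partial_wH$. Taking $w=\pm2^{-j}$, with the sign of $y-g(u)$,
gives
\[
k(u,y)\ge2^{-j}(s-C_1s_{j-1})\ge2^{-j-1}s.
\]
On the other hand, (\ref{eq:double}) and the monotonicity of $\psi(s)/s$ give
\[
\psi(s)\le4C_1^2\,\psi\Bigl(\frac s{2C_1}\Bigr)
\le4C_1^2\,2^{2-j}\frac s{2C_1}=8C_12^{-j}s.
\]
So we may take $c=1/(16C_1)$.

(2) Here $a_j\to0$, and $\lambda_j(u)\to0$ as $j\to\infty$ and $u\to0$. The
claim follows from (\ref{eq:V1}), because $\theta$ is $1$-Lipschitz.

(3) The function $V_1$ is continuous and strictly increasing in $w$. So on some
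interval $[0,T)$ there is a unique $\tau(t)\in(-1/2,1/2)$ with
$y(t)=V_1(u(t),\tau(t))$. The function $\tau$ is continuous and $\tau(0)=0$. By
the implicit function theorem it is $C^1$ wherever it is nonzero.

Suppose $\tau(t)=w_i$ for some $t\in(0,T)$. Both endpoints $w$ of
$\theta^{-1}(w_i)$ attain the maximum defining $k(u(t),y(t))$. The two
corresponding $C^1$ functions $w\,y(\cdot)-H(u(\cdot),w)$ lie below the
differentiable function $k(u(\cdot),y(\cdot))$ and touch it at $t$, so they have
the same derivative at $t$. Their difference is
$\alpha_i\bigl(y(\cdot)-V_1(u(\cdot),w_i)\bigr)$, whose derivative at $t$ is
$\alpha_i\,\partial_wV_1(u(t),w_i)\,\tau'(t)$. Hence $\tau'(t)=0$.

If $\tau$ were not identically zero, there would be an open interval on which
$\tau\ne0$ and $\tau'\ne0$. Its image would contain some $w_i$, which we have
just excluded. So $\tau\equiv0$ and $y(t)=g(u(t))$ on $[0,T)$.
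\end{proof}

\section{The Main Results}

\begin{proof}[Proof of Theorem \ref{thm:1}]
By Lemma \ref{lem:K} a vector in $\K\cap\operatorname{span}\U^2$ is orthogonal to
itself. This proves part 1. Part 2 follows from Proposition \ref{prop:L}, since
an affine minorant touches $h$ at each point $m(z)$.

For part 3, suppose first that the stated property holds, and let
$e\in\W\cap\K$ be a unit vector. Apply Lemma \ref{lem:test} to subhessians
converging to $t\,ee^T-RI$. In the limit we get $t\le(C+R)(1+C^2)$, which is
false for large $t$. So $\W$ is admissible.

Conversely let $\W$ be admissible, and let $z\in\partial f(x)$ with $(x,f(x),z)$
small. By Lemma \ref{lem:m}, $x=m(z+rx)$. By Proposition \ref{prop:L} there is a
small pair $(u_0,w)$ with $z+rx=p(u_0,w)+w$ and $x=u_0+Y(u_0,w)$. On the graph of
$Y(\cdot,w)$ the function $f$ agrees with
\[
F(u+y):=L(u,w)+\langle w,y\rangle-\tfrac r2\|u+y\|^2,
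\]
and $\nabla F(x)=z$. The Lipschitz constants of $Y(\cdot,w)$ and $\nabla F$ are
bounded independently of $(x,z)$.
\end{proof}

The main step of the next proof compares $f$ at the midpoint of a chord of $\M$
with $f$ on $\M$. Convexity bounds the excess by $C\|d\|^2$, while
(\ref{eq:growth}) bounds it from below. As $f$ need not be convex, we make the
comparison through $L$.
\medskip

\begin{proof}[Proof of Theorem \ref{thm:2}]
Taking $y=Y(u,0)$ in (\ref{eq:growth}) shows that $\ell(u)$ is finite for small
$u$. Put $w_u:=rv(u)$. In terms of $h$, (\ref{eq:growth}) says that for small
$u$ and $y$
\begin{equation}\label{eq:hgrowth}
h(u+v(u)+y)\ge h(u+v(u))+\langle w_u,y\rangle+\tfrac r2\|y\|^2+c\,\psi(\|y\|).
\end{equation}
The points $Y(u,w_u+w)$ are small when $u$ and $w$ are, so we may take
$y=Y(u,w_u+w)-v(u)$ here. For $w=0$ this shows that $Y(u,w_u)=v(u)$. In general
it gives $\delta>0$ such that, for $\|u\|,\|w\|\le\delta$,
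\begin{multline}\label{eq:lower}
L(u,w_u+w)\ge L(u,w_u)-\langle w,v(u)\rangle\\
+\min_{\|y\|\le1}\bigl\{\tfrac r2\|y\|^2+c\,\psi(\|y\|)-\langle w,y\rangle\bigr\}.
\end{multline}
We take $\delta$ so small that Proposition \ref{prop:L} applies at all these
points $(u,w_u+w)$.

\emph{Step 1: $v$ is Lipschitz and $\ell$ is $C^{1,1}$.} If $r=0$ then
$v=Y(\cdot,0)$ and $\ell=L(\cdot,0)$, so Proposition \ref{prop:L} applies. Let
$r>0$ and consider the $C^{1,1}$ function
\[
E(u,y):=L(u,ry)+\tfrac r2\|y\|^2-\tfrac r2\|u\|^2 .
\]
It satisfies $E(u,v(u))=\ell(u)$. For $s\le1$ we have $c\,\psi(s)\ge c's^2$, where
$c':=c\,\psi(1)$. So the minimum in (\ref{eq:lower}) is at least
$-\|w\|^2/(2r+4c')$. The choice $w=r(y-v(u))$ then yields, for small $u$ and $y$,
\[
E(u,y)\ge E(u,v(u))+\kappa\|y-v(u)\|^2,\qquad\kappa:=\frac{rc'}{r+2c'}>0 .
\]
Add this inequality at $(u,v(u'))$ to the same inequality at $(u',v(u))$:
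\begin{align*}
2\kappa\|v(u)-v(u')\|^2
&\le E(u,v(u'))-E(u,v(u))+E(u',v(u))-E(u',v(u'))\\
&\le C\|u-u'\|\,\|v(u)-v(u')\| .
\end{align*}
So $v$ is Lipschitz. Since $\nabla_yE(u,v(u))=0$, the function $\ell$ is
differentiable, with the Lipschitz gradient $\nabla_uE(u,v(u))$.

\emph{Step 2: second differences.} Inequality (\ref{eq:lower}) stays true, with
the same $\delta$, if $c$ is decreased. So we may assume
$c\,\psi'_+(1)\le\delta$. For small $u$ and $d$ put
$b:=\frac12\Delta_d^2v(u)$, so that $\|b\|\le1$. Let $w$ be a subgradient at $b$
of the convex function $c\,\psi(\|\cdot\|)$ on $\W^\perp$. Then
$\|w\|\le\delta$, and the minimum in (\ref{eq:lower}) is at least
$c\,\psi(\|b\|)-\langle w,b\rangle$. With $\hat w:=w_u+w$ we obtain
\[
L(u,\hat w)\ge h(u+v(u))-\langle\hat w,v(u)\rangle
+c\,\psi(\|b\|)-\langle w,b\rangle .
\]
On the other hand, the convexity of $L(\cdot,\hat w)$ and the definition of $L$
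give
\[
L(u,\hat w)\le\tfrac12\sum_\pm L(u\pm d,\hat w)
\le\tfrac12\sum_\pm h\bigl(u\pm d+v(u\pm d)\bigr)-\langle\hat w,v(u)+b\rangle .
\]
Combine the two estimates and expand the quadratic term in $h$:
\begin{align*}
c\,\psi(\|b\|)&\le\tfrac12\sum_\pm h\bigl(u\pm d+v(u\pm d)\bigr)-h(u+v(u))
-r\langle v(u),b\rangle\\
&=\tfrac12\Delta_d^2\ell(u)+\tfrac r2\|d\|^2
+\tfrac r4\sum_\pm\|v(u\pm d)-v(u)\|^2 .
\end{align*}
By Step 1 the right side is at most $C\|d\|^2$. As
$\psi(2\|b\|)\le4\psi(\|b\|)$, this proves (\ref{eq:Z}).

\emph{Step 3: the derivative.} Under (\ref{eq:D}), apply Lemma \ref{lem:moll} to
each component of $v$ and use (\ref{eq:Omega}). For $\psi(s)=s^\gamma$ we have
$\omega(t)=t^{2/\gamma}$, and $\Omega(t)$ is a multiple of $t^{2/\gamma-1}$.
\end{proof}

At a tilt stable minimum the growth can be read off from the dependence of the
minimiser on the tilt. The common minimiser assumption of \cite{ELL} is part 3
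of the next result.

\begin{corollary}\label{cor:tilt}
Let $f$ have a tilt stable local minimum at $0$, take $r=0$, let $\W$ be
admissible and put $v:=Y(\cdot,0)$. The following hold near the origin.
\begin{enumerate}
\item The map $v$ is a track for $\psi(s)=s^2$.
\item If $\|Y(u,w)-v(u)\|\le C\|w\|^\sigma$ with $\sigma>1$, then $v$ is a track
for $\psi(s)=s^{1+1/\sigma}$ and is of class $C^{1,(\sigma-1)/(\sigma+1)}$.
\item If $Y(u,w)=v(u)$, then $v$ is a track for $\psi(s)=s$ and is of class
$C^{1,1}$.
\item If $f$ is semi-algebraic and $\|Y(u,w)-v(u)\|=o(\|w\|)$ uniformly in $u$,
then $v$ is of class $C^{1,\alpha}$ for some $\alpha>0$.
\end{enumerate}
\end{corollary}

\begin{proof}
Suppose the bound in part 2 holds with some $\sigma\ge1$. It always holds with
$\sigma=1$. Since $\nabla_wL=-Y$, for small $u$ and $w$ we have
\[
h(u+y)\ge L(u,w)+\langle w,y\rangle\ge
h(u+v(u))+\langle w,y-v(u)\rangle-C\|w\|^{\sigma+1}.
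\]
Take $w$ in the direction of $y-v(u)$, with length
$(\|y-v(u)\|/(2C))^{1/\sigma}$. This gives (\ref{eq:growth}) with
$\psi(s)=s^{1+1/\sigma}$. In part 3 the last term is absent, and we take $w$ of
a fixed small length. Parts 1--3 now follow from Theorem \ref{thm:2}. In part 4,
for small $\delta>0$ the function
\[
\tau\mapsto\max\{\|Y(u,w)-v(u)\|\mid\|u\|\le\delta,\ \|w\|\le\tau\}
\]
is semi-algebraic and is $o(\tau)$. By its Puiseux expansion it is
$O(\tau^\sigma)$ for some $\sigma>1$, so part 2 applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:3}]
(1) Modify each component $v_i$ of $v$ as in Lemma \ref{lem:moll}, and let
$H^{(i)}$ and $k_i$ be given by Proposition \ref{prop:scalar} for $g=v_i$. Apply
Lemma \ref{lem:gen} to $H(u,w):=\sum_iH^{(i)}(u,w_i)$, where the $w_i$ now denote
the coordinates of $w$. We have $f_H(u+y)=M\|u\|^2+\sum_ik_i(u,y_i)$. So for
small $u$ and $y$, by (\ref{eq:double}),
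\[
f_H(u+y)-f_H(u+v(u))\ge c\,\psi\bigl(\max_i|y_i-v_i(u)|\bigr)
\ge\frac c\nu\,\psi(\|y-v(u)\|).
\]

(2) We may assume that $\psi(s)/s^2\to\infty$ as $s\downarrow0$. Otherwise replace
$\psi$ by $\int_0^s\tau\log(1+1/\tau)\,d\tau$. This is a growth function
asymptotic to $\frac12s^2\log(1/s)$, so it exceeds $\psi$ near $0$ and still
violates (\ref{eq:D}). The failure of (\ref{eq:D}) also forces $\psi(s)/s\to0$.

Take $g$ from Lemma \ref{lem:rough}, modified as in Lemma \ref{lem:moll}. Let $H$
be given by Proposition \ref{prop:scalar}, and put $f:=f_H=Mu^2+k$ and
$\W:=\R\times\{0\}$. As in (1), $g$ is a $\psi$-track. Part 2 of Proposition
\ref{prop:scalar} and Lemma \ref{lem:gen} give $\U^2=\W$. Suppose there were a
curve $x(t)=(u(t),y(t))$ as in the statement. By part 3 of Proposition
\ref{prop:scalar}, $y(t)=g(u(t))$ for small $t$. As $g$ is Lipschitz and
$x'(0)\ne0$, we have $u'(0)\ne0$. Then $g$ is $C^1$ on an interval with endpoint
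$0$, which contradicts Lemma \ref{lem:rough}.

(3) Keep $g$, $H$ and $k$ from (2). Let $\beta:\R\to[0,1]$ be smooth and
compactly supported, with $\beta(u)=u^2$ near $0$. Let $f:=f_{\beta H}$, with $M$
chosen for $\beta H$. By Lemma \ref{lem:gen}, $f$ is finite and convex, has a tilt
stable minimum at $0$, and has $\U^2=\W$. In particular it is quadratically
minorised and prox-regular, and its singular subdifferential is trivial. Since
$f(u,y)=|y|+O(u^2)$, we have $\partial f(0)=\{0\}\times[-1,1]$. So $\U=\U^2$, and
$0$ is in the relative interior of $\partial f(0)$. By convexity
$H(u,w)-w\,g(u)\ge0$, and hence
\[
f(u,\beta(u)g(u)+y)-Mu^2=\max_{|w|\le1}\{wy-\beta(u)(H(u,w)-w\,g(u))\}
\ge k(u,g(u)+y).
\]
The left side vanishes at $y=0$. So $v=\beta g$ is a $\psi$-track, and it is $C^1$
on no interval near $0$.
\end{proof}

\begin{remark}\upshape
The exponent in Theorem \ref{thm:2} is optimal. For $1<\gamma<2$, use
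$\psi(s)=s^\gamma$ and $g(u)=|u|^{2/\gamma}$ in the construction for part 2 above.
Then $\U^2=\R\times\{0\}$. Every $C^1$ curve from the origin along which $f$ is
differentiable starts inside the graph of $g$, and $g$ is $C^{1,\alpha}$ for no
$\alpha>2/\gamma-1$. For $\gamma=1$, the function $2u^2+\bigl|y-u|u|\bigr|$ has the
track $u|u|$, which is not $C^2$. These statements concern classes of
functions. An individual $f$ can have a smooth track with only quadratic
growth.
\end{remark}

We finish with partial smoothness. Two requirements of Lewis's definition
\cite{Lewis} matter here. The map $\partial f$ must be continuous at $0$ relative
to the manifold, and the directional derivative must satisfy
$f'(0;e)>-f'(0;-e)$ for every nonzero normal vector $e$. The closing remark of
\cite[Section 5]{ELL} conjectures that the functions of \cite[Theorem 2]{ELL} are
partly smooth, and leaves the same question open for their convexifications.
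Both fail, because the assumptions do not control subgradients far from $0$.

\begin{example}\label{ex:conj}\upshape
Consider the finite convex function
\[
f(u,y):=\max\{2u^2+|y|,\ u^2+2|y|\}.
\]
For $|w|<1$ the only minimiser of $f(u,y)-wy$ over $y$ is $0$. So $v=0$ is a
common minimiser, and $m(p,w)=(p/4,0)$ near the origin, which gives tilt
stability. Also $\partial f(0)=\{0\}\times[-2,2]$. Lemma \ref{lem:K} gives
$\U^2\subseteq\R\times\{0\}$. Small subgradients occur only on the line $y=0$, so
Lemma \ref{lem:test}, with $\lambda=0$ and $F=2u^2+wy$, gives the reverse
inclusion. Thus $\U^2=\U$, and all assumptions of \cite[Theorem 2]{ELL} hold.

At each point other than the origin, the second components of the subgradients
all lie in one of the intervals $[-2,-1]$, $[-1,1]$ and $[1,2]$. So $\partial f$
is not continuous at $0$ relative to any manifold of positive dimension. The
manifold $\{0\}$ is excluded because $f'(0;(\pm1,0))=0$. Hence $f$ is not partly
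smooth at $0$ relative to any manifold.
\end{example}

Near the reference subgradient, however, $\partial f$ has the expected
structure.

\begin{corollary}\label{cor:ps}
Let $f$ be prox-regular at $0$ for $0$, let $\W$ be admissible and let $v$ be a
track for $\psi(s)=s$. Then $\M$ is a $C^{1,1}$ manifold and $\ell$ is $C^{1,1}$.
Moreover, for $x=u+y$ and small $(x,f(x),z)$,
\[
z\in\partial f(x)\quad\iff\quad x\in\M\ \text{ and }\ z\in\nabla\ell(u)+N_\M(x).
\]
\end{corollary}

\begin{proof}
By Lemma \ref{lem:m} assumption (T) holds, so Theorem \ref{thm:2} gives the
smoothness. For small $(u,w)$ we have $\|w-w_u\|<c$, and (\ref{eq:hgrowth}) gives
$Y(u,w)=v(u)$. Hence $L(u,w)=L(u,0)-\langle w,v(u)\rangle$ and
\[
p(u,w)+w=\nabla_uL(u,0)+\bigl(w-\nabla v(u)^Tw\bigr).
\]
The vector in brackets is the unique element of $N_\M(u+v(u))$ whose $\W^\perp$
component is $w$. By Lemma \ref{lem:m}, for small $(x,f(x),z)$ we have
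$z\in\partial f(x)$ exactly when $x=m(z+rx)$. By Proposition \ref{prop:L} this
means that $x\in\M$ and $z+rx\in\nabla_uL(u,0)+N_\M(x)$. Finally,
$L(u,0)-\frac r2\|x\|^2$ and $\ell(u)$ are $C^1$ functions of $x$ that agree on
$\M$, so their gradients differ there by a normal vector.
\end{proof}

In particular $\M$ is identifiable in the sense of \cite{DL2}. Near $0$ the set
$\partial f(0)$ coincides with $N_\M(0)$, and every small subgradient at $0$ is a
limit of subgradients along any sequence in $\M$ that tends to $0$. For $C^2$
data, the formula in Corollary \ref{cor:ps} is the one that characterises partial
smoothness at a relative interior subgradient in \cite[Theorem 5.5]{LL}.

\section{Appendix A}

\begin{proof}[Proof of Lemma \ref{lem:moll}]
For any smooth function $\chi$,
\begin{equation}\label{eq:product}
\Delta_d^2(\chi g)(u)=\chi(u)\Delta_d^2g(u)+g(u)\Delta_d^2\chi(u)
+\sum_\pm\bigl(\chi(u\pm d)-\chi(u)\bigr)\bigl(g(u\pm d)-g(u)\bigr).
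\end{equation}
For small $d$ the last two terms are bounded by $C\|d\|^2\le C\omega(\|d\|)$. Take
$\chi$ with small support and equal to $1$ near $0$. Then $\chi g$ satisfies
(\ref{eq:Z2}) for all $u$ and all small $d$. It satisfies (\ref{eq:Z2}) for the
remaining $d$ because it is bounded. This is the required modification.

Let $\phi$ be a smooth even probability density supported in the unit ball of
$\W$, and put $g^t(u):=\int g(u-t\xi)\phi(\xi)\,d\xi$. The bound on $\nabla g^t$
is immediate. Since $\nabla^2\phi$ is even and has integral zero,
\[
g^t(u)-g(u)=\frac12\int\Delta^2_{t\xi}g(u)\,\phi(\xi)\,d\xi,\qquad
\nabla^2g^t(u)=\frac1{2t^2}\int\Delta^2_{t\xi}g(u)\,\nabla^2\phi(\xi)\,d\xi .
\]
These identities give the other two bounds.

By Taylor's formula, a smooth function $q$ satisfies
$\|\nabla q\|_\infty\le\frac2t\|q\|_\infty+\frac t2\|\nabla^2q\|_\infty$. As
$\omega(\tau)/\tau^2$ is nonincreasing, it follows that
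\[
\|\nabla g^t-\nabla g^{t/2}\|_\infty\le C\,\frac{\omega(t)}t
\le2C\int_{t/2}^t\frac{\omega(\tau)}{\tau^2}\,d\tau .
\]
Under (\ref{eq:D}) we may sum over the scales $2^{-j}t$. This shows that $g$ is
$C^1$ and that $\|\nabla g-\nabla g^t\|_\infty\le C\,\Omega(t)$. For
$t=\|u-u'\|$ we also have
$\|\nabla g^t(u)-\nabla g^t(u')\|\le C\omega(t)/t\le C\,\Omega(t)$, which
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rough}]
Put $\Phi(t):=\int_{|t|}^1\omega(\tau)\tau^{-2}d\tau$ for $0<|t|\le1$, and
$\Phi(t):=0$ for $|t|>1$. By (\ref{eq:Omega}), $\Phi(t)\to\infty$ as $t\to0$. Let
\[
g_0(u):=\int_0^u\sin\Phi(t)\,dt .
\]
This function is bounded and $1$-Lipschitz, and is $C^1$ away from $0$. It is not
strictly differentiable at $0$, because its derivative takes both values $\pm1$
in every neighbourhood of $0$.

Fix $d\in(0,1]$ and write $\Phi=\Phi_1+\Phi_2$ with $\Phi_1:=\min\{\Phi,\Phi(d)\}$.
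Then $\Phi_1$ is Lipschitz with constant $\omega(d)/d^2$. Also $\Phi_2\ge0$ and
$\int_\R\Phi_2=2\int_0^d\omega(\tau)\tau^{-1}d\tau\le2\omega(d)$. Therefore
\[
|\Delta_d^2g_0(u)|\le\int_0^d|\Phi(u+t)-\Phi(u-t)|\,dt
\le\int_0^d2t\,\frac{\omega(d)}{d^2}\,dt+\int_\R\Phi_2\le3\omega(d).
\]
Let $(q_i)_{i\ge1}$ enumerate the rationals and put
$g_1(u):=\sum_i2^{-i}g_0(u-q_i)$. This function is bounded and $1$-Lipschitz, and
satisfies the same estimate. The sum of all terms except the $i$th is strictly
differentiable at $q_i$, because its partial sums are $C^1$ near $q_i$ and its
tails have arbitrarily small Lipschitz constants. So $g_1$ is strictly
differentiable at no rational point, and hence is $C^1$ on no interval. By
(\ref{eq:product}), $g(u):=u^2g_1(u)$ has all the required properties.
\end{proof}

\end{document}
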